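\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf A Sharp Factor 5/4 for Continuous Allocation of Vector Control and Protection on Reciprocal Networks with Linear Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the human-vector susceptible--infected--susceptible model with linear costs, the cheapest constant policy that eradicates the disease uses either vector control or personal protection, and it jumps from one to the other as prices change. We ask how much it costs to avoid such jumps. We consider constant controls and linear costs on any reciprocal network, in which groups of humans visit sites with sedentary vectors and the same contacts carry the pathogen in both directions. We show that the either--or structure survives as a matching property, and that the optimal cost is NP-hard to approximate within some constant factor. Then, we construct a convex program whose solution eradicates the disease, depends continuously on all the data, and costs at most $5/4$ times the optimum, whatever the size of the network. No continuous rule guarantees a smaller constant. Without reciprocity, no continuous rule guarantees a constant independent of the size.
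\end{abstract}

\section{Introduction}\label{sec:intro}

Deciding where to spend limited resources against an epidemic is a central problem in the control of spreading processes~\cite{Nowzari}. For vector-borne diseases, a planner must also decide whether to kill vectors or to protect humans. Zino, Casu, and Rizzo~\cite{ZCR} studied this choice in a human-vector susceptible--infected--susceptible (HV-SIS) model with one population of each species. For linear costs, they found that the cheapest constant policy that eradicates the disease uses only one of the two actions~\cite[Corollary~2]{ZCR}.

Their optimal policy is discontinuous. An arbitrarily small revision of a price, or of an estimated rate, can tell the planner to replace an entire spraying program with a protection program. This raises a question that, to our knowledge, has not been considered: how much more must one pay for a policy that depends continuously on the data? The question matters most on networks~\cite{Dye,Cosner}, where the choice is made at many coupled locations and the loss might grow with their number.

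Existing allocation methods do not answer it. Geometric programming applies when costs are convex in the logarithms of the rates~\cite{Preciado14,Smith}, and a linear cost of protection is concave in these variables. Under symmetry assumptions, vaccination alone can be treated by convex or semidefinite programming~\cite{Cairns,Preciado13,Delmas}. The corresponding formulation of our problem involves the square of the vector death rate, in which a linear cost of vector control is concave. The approximation algorithms in~\cite{Saha} concern the removal of nodes or links, and do not address continuity.

Here, we answer the question for constant controls and linear costs on reciprocal networks with sedentary vectors. Our contribution has two parts. First, we study the exact optimum. We extend the either--or rule to networks (Theorem~\ref{th:matching}) and prove that there is no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{th:hard}), although each action alone leads to a convex problem. Second, we give a convex program whose solution is continuous in the data and costs at most $25\%$ more than the optimum on every such network (Theorem~\ref{th:main}). No continuous rule has a better uniform guarantee (Theorem~\ref{th:lower}), and reciprocity cannot be dropped (Proposition~\ref{prop:cycle}).

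We borrow three ideas. The best ratio achievable by a continuous solution was studied for geometric problems in~\cite{Meulemans}, under the name of topological stability. Optimizing a modified objective to obtain a better guarantee on the true one is the principle of non-oblivious local search~\cite{Khanna}. Finally, our main tool is a variant, for nonnegative matrices, of the interpolation of quadratic norms~\cite{Donoghue,KuboAndo}; see Remark~\ref{rem:means}.

\section{Network Human-Vector SIS Model}\label{sec:model}

We place the controlled model of~\cite{ZCR} on a contact structure of the type used in~\cite{Dye,Cosner}. There are $n$ groups of humans, indexed by $i$, and $k$ sites with vectors, indexed by $j$. Vectors do not leave their site. Group $i$ has size $N_i$, and $A_{ij}\geq0$ is the exposure of its members to site $j$. We say that $i$ \emph{visits} $j$ if $A_{ij}>0$. No connectivity is assumed.

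Let $x_i\in[0,1]$ be the infected fraction of group $i$, and let $y_j,z_j\geq0$ be the quantities of non-carrier and carrier vectors at site $j$. They evolve according to
\begin{subequations}\label{eq:model}
\begin{align}
\dot x_i&=-\gamma_ix_i+(\beta^h_i-u_{2,i})(1-x_i)\textstyle\sum_jA_{ij}z_j,\\
\dot y_j&=\omega_j-(\mu_j+u_{1,j})y_j-\beta^v_jy_j\textstyle\sum_iN_iA_{ij}x_i,\\
\dot z_j&=\beta^v_jy_j\textstyle\sum_iN_iA_{ij}x_i-(\mu_j+u_{1,j})z_j.
\end{align}
\end{subequations}
The sizes $N_i$, recovery rates $\gamma_i$, contagion rates $\beta_i^h,\beta_j^v$, and vector birth and death rates $\omega_j,\mu_j$ are positive. The constants $u_{1,j}\geq0$ and $u_{2,i}\in[0,\beta_i^h]$ are the levels of vector control and protection. The network is \emph{reciprocal}, in that the same matrix $A$ governs both directions of contagion. This reflects the fact that both occur through bites. The model of~\cite{ZCR} is the case $n=k=1$, $N_1=A_{11}=1$.

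We describe a \emph{policy} by $p=(a,m)\in[0,1]^n\times[1,\infty)^k$, where
\[
a_i=\sqrt{1-u_{2,i}/\beta_i^h},\qquad m_j=1+u_{1,j}/\mu_j.
\]
Let $D_a$ be the diagonal matrix with diagonal $a$, and let $\|\cdot\|$ denote the Euclidean norm of a vector or the spectral norm of a matrix. We define
\[
G_{ij}=A_{ij}\sqrt{\frac{N_i\beta_i^h\beta_j^v\omega_j}{\gamma_i\mu_j^2}},\qquad
\sigma(p)=\|D_aGD_m^{-1}\|^2.
\]
A policy \emph{eradicates} the disease if $(x,z)\to0$ for all initial conditions. The following threshold result is of a standard type, and we prove it for completeness.

\begin{proposition}\label{prop:threshold}
A policy $p$ eradicates the disease if and only if $\sigma(p)\leq1$.
\end{proposition}
\begin{proof}
We have $y_j+z_j\to\omega_j/(\mu_j+u_{1,j})$. Let
\[
P_{ij}=\frac{(\beta_i^h-u_{2,i})A_{ij}}{\gamma_i},\qquad
Q_{ji}=\frac{\beta_j^v\omega_jN_iA_{ij}}{(\mu_j+u_{1,j})^2}.
\]
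Permuting diagonal factors cyclically shows that the spectral radius of $PQ$ is $\sigma(p)$.

Let $X$ and $Z$ be the entrywise upper limits of $x$ and $z$. Each coordinate approaches its upper limit along a sequence of times at which its derivative tends to $0$. Hence $X_i\leq(1-X_i)(PZ)_i$ and $Z\leq QX$. If $X\neq0$, then $(PQX)_i>X_i$ whenever $X_i>0$, which forces $\sigma(p)>1$. Thus $\sigma(p)\leq1$ implies $X=0$ and $Z=0$.

If $\sigma(p)>1$, the Metzler matrix obtained by linearizing the $(x,z)$ equations at the disease-free equilibrium has a positive eigenvalue~\cite{vdDW}. So does the matrix $J$ obtained by multiplying its off-diagonal entries by a factor slightly below $1$. Let $w\geq0$ be a left Perron vector of $J$. If a solution with positive $(x,z)$ had $(x,z)\to0$, then eventually $(\dot x,\dot z)\geq J(x,z)$. The quantity $w^\top(x,z)$ would then grow exponentially, a contradiction.
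\end{proof}

Let $\mathcal E$ be the set of eradicating policies. By the definition of the norm, a policy belongs to $\mathcal E$ if and only if
\begin{equation}\label{eq:lmi}
\sum_ia_i^2(Gq)_i^2\leq\sum_jm_j^2q_j^2\quad\text{for all }q\in\mathbb R^k.
\end{equation}
This is also equivalent to the existence of a vector $q$ with positive entries such that
\begin{equation}\label{eq:schur}
\sum_ia_i^2(Gq)_iG_{ij}\leq m_j^2q_j\quad\text{for all }j.
\end{equation}
Indeed, \eqref{eq:schur} says that $Mr\leq r$, where $r=D_mq$ and $M=D_m^{-1}G^\top D_a^2GD_m^{-1}$. This inequality bounds the spectral radius $\sigma(p)$ of $M$ by $1$. Conversely, $M$ is symmetric and nonnegative, so it is a direct sum of irreducible blocks, whose Perron vectors provide $r$.

A cost that is linear in the control levels has the form
\begin{equation}\label{eq:cost}
C(p)=\sum_jc_j(m_j-1)+\sum_id_i(1-a_i^2).
\end{equation}
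Here $c_j>0$ is the price of doubling the vector death rate at site $j$, and $d_i>0$ is the price of fully protecting group $i$. We study
\begin{equation}\label{eq:problem}
C^*=\min_{p\in\mathcal E}C(p).
\end{equation}
The minimum exists, since $\mathcal E$ is closed and contains $(0,\mathbf 1)$, and $C$ has bounded sublevel sets. In statements about complexity, the parameters of \eqref{eq:model} and the prices are rational numbers given in binary.

\section{Main Results on the Optimal Policy}\label{sec:optimal}

We first determine what remains of the either--or rule on a network. We call group $i$ \emph{partially protected} if $0<a_i<1$, and site $j$ \emph{untreated} if $m_j=1$.

\begin{theorem}\label{th:matching}
Problem \eqref{eq:problem} has an optimal policy in which each partially protected group can be assigned to an untreated site that it visits, with no site assigned twice.
\end{theorem}
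\begin{proof}
Choose an optimal policy whose set $I$ of partially protected groups is as small as possible. Let $U$ be its set of untreated sites, and fix a positive $q$ satisfying \eqref{eq:schur}.

Suppose that the rows of $(G_{ij})_{i\in I,j\in U}$ are linearly dependent. Then there is a vector $f\neq0$, supported on $I$, such that
\[
g_j:=q_j^{-1}\sum_if_i(Gq)_iG_{ij}
\]
vanishes for all $j\in U$. Replace $a_i^2$ by $a_i^2+tf_i$ and $m_j^2$ by $m_j^2+tg_j$. This preserves \eqref{eq:schur}, so it gives a policy in $\mathcal E$ for all small $|t|$. The cost is minimal at $t=0$, and it is strictly concave in $t$ unless $g=0$. Hence $g=0$, and the cost is affine in $t$, and therefore constant. Increasing $t$ until some $a_i$ with $i\in I$ reaches $0$ or $1$ gives an optimal policy with a smaller set $I$, a contradiction.

Thus the matrix has a nonzero minor of order $|I|$. Any nonzero term in its expansion gives the assignment.
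\end{proof}

For $n=k=1$, partial protection excludes vector control, and full protection makes it useless. We thus recover the either--or rule of~\cite{ZCR}.

If only protection is available, \eqref{eq:lmi} makes \eqref{eq:problem} a semidefinite program in the variables $a_i^2$. If only vector control is available, \eqref{eq:schur} makes it a geometric program in $(m,q)$. The next result shows that the choice between the two actions makes the problem hard.

\begin{theorem}\label{th:hard}
There is $\varepsilon_0>0$ such that approximating $C^*$ within a factor $1+\varepsilon_0$ is NP-hard. This holds even if $c_j=1$ and $d_i=6$ for all $i,j$, each group visits at most two sites, and each site is visited by at most five groups.
\end{theorem}
\begin{proof}
It is NP-hard to approximate, within some constant factor larger than $1$, the size $\kappa$ of a maximum cut in a graph of maximum degree three~\cite{BK}. Take such a graph with $k$ vertices, none isolated, so that $\kappa\geq k/4$. Its Laplacian $L$ satisfies $\|L\|\leq6$. Fix a rational $\epsilon\in(0,1/6)$.

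Create a site for each vertex $j$, and two groups that visit only that site: a \emph{main} group with $\beta^h=60$, and a second group with $\beta^h=4-2\epsilon\deg(j)$. For each edge, create a group with $\beta^h=\epsilon$ that visits the two endpoints. All nonzero $A_{ij}$ and all other model parameters equal $1$. For $q\in(0,1]^k$, let
\[
E(q)=\sum_j\frac1{4q_j^2}+\sum_i\min\{6,(Gq)_i^2\}.
\]
Only main groups can have $(Gq)_i^2>6$. Using the identity $(q_j+q_l)^2=2q_j^2+2q_l^2-(q_j-q_l)^2$ on each edge, we obtain
\[
E(q)=\sum_jV(q_j)-\epsilon\,q^\top Lq,
\]
where
\begin{align*}
V(t)&=\tfrac1{4t^2}+4t^2+\min\{6,60t^2\}\\
&=8+\min\big\{(t-\tfrac12)^2(2+\tfrac1t)^2,\,(t-\tfrac14)^2(8+\tfrac2t)^2\big\}.
\end{align*}

First, we bound $C^*$ from below. Given $p\in\mathcal E$, set $q_j=(2m_j)^{-1/2}$, so that $m_j=1/(4q_j^2)+m_j^2q_j^2$. By \eqref{eq:lmi},
\[
C(p)+k\geq\sum_j\frac1{4q_j^2}+\sum_i\big[a_i^2(Gq)_i^2+6(1-a_i^2)\big]\geq E(q).
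\]
Write $q=s+e$, with $s$ a nearest point of $\{\frac14,\frac12\}^k$. Then $\sum_jV(q_j)\geq8k+\|e\|^2$. By convexity of the quadratic form,
\[
q^\top Lq\leq\frac{s^\top Ls}{1-6\epsilon}+\frac{e^\top Le}{6\epsilon}
\leq\frac{\kappa}{16(1-6\epsilon)}+\frac{\|e\|^2}{\epsilon}.
\]
Therefore $C^*\geq7k-\epsilon\kappa/(16(1-6\epsilon))$.

Second, we bound $C^*$ from above. Let $s\in\{\frac14,\frac12\}^k$ encode a maximum cut. Set $a_i=0$ if $(Gs)_i^2>6$, and $a_i=1$ otherwise. Define $m$ by equality in \eqref{eq:schur} with $q=s$. The second group at each site ensures $m_j^2\geq4-6\epsilon>1$, so $p=(a,m)\in\mathcal E$. We have $m_j\leq1/(4s_j^2)+m_j^2s_j^2$ and $\sum_jm_j^2s_j^2=\sum_ia_i^2(Gs)_i^2$. Hence $C(p)+k\leq E(s)=8k-\epsilon\kappa/16$.

Together, the two bounds give
\[
\kappa\leq\frac{16}{\epsilon}(7k-C^*)\leq\frac{\kappa}{1-6\epsilon}.
\]
Since $C^*\leq7k\leq28\kappa$, an estimate of $C^*$ within a factor $1+\epsilon^2$ determines the middle term up to $448\epsilon\kappa$. For a sufficiently small constant $\epsilon$, this approximates $\kappa$ within the hard factor. We take $\varepsilon_0=\epsilon^2$.
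\end{proof}

\section{Continuous Rules for the Control of the Model}\label{sec:control}

A \emph{rule} assigns an eradicating policy $p$ to the data $(G,c,d)$. It has \emph{ratio} $\alpha$ if $C(p)\leq\alpha C^*$ for all the data on which it is defined. We propose the rule that minimizes, over $\mathcal E$, the modified cost
\begin{equation}\label{eq:phi}
\Phi(p)=\sum_jc_j\Big(m_j-1-\log\frac{m_j+1}2\Big)+\sum_id_i(1-a_i).
\end{equation}
To analyze it, we need ways of moving from one eradicating policy toward another without leaving $\mathcal E$.

We call $F:[0,\infty)\to\mathbb R$ \emph{admissible} if there is a convex function $\Gamma:(0,\infty)\to\mathbb R$ such that
\begin{equation}\label{eq:adm}
F(t)\leq t^2s^2+\Gamma(s)\quad\text{for all }t\geq0,\ s>0,
\end{equation}
and, for each $t>0$, equality holds for some $s$.

\begin{lemma}\label{lem:key}
Let $(\hat a,\hat m)$ be a policy with $\varrho:=\sqrt{\sigma(\hat a,\hat m)}>0$. There are probability vectors $\pi\in\mathbb R^n$ and $\tau\in\mathbb R^k$, with $\pi_i=0$ whenever $\hat a_i=0$, such that
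\[
\sum_{i:\pi_i>0}\pi_iF\Big(\frac{\varrho a_i}{\hat a_i}\Big)\leq\sum_j\tau_jF\Big(\frac{m_j}{\hat m_j}\Big)
\]
for every $(a,m)\in\mathcal E$ and every admissible $F$.
\end{lemma}
\begin{proof}
The matrix $H=D_{\hat a}GD_{\hat m}^{-1}/\varrho$ is nonnegative and has norm $1$. By the Perron--Frobenius theorem, there are nonnegative unit vectors $\ell,r$ with $Hr=\ell$ and $H^\top\ell=r$. The numbers $\Pi_{ij}=\ell_iH_{ij}r_j\geq0$ have row sums $\pi_i=\ell_i^2$ and column sums $\tau_j=r_j^2$. If $\hat a_i=0$, then $\ell_i=0$.

Choose $s_j$ giving equality in \eqref{eq:adm} at $t=m_j/\hat m_j$. For $\pi_i>0$, let $\bar s_i=\sum_j\Pi_{ij}s_j/\pi_i$. The vector with entries $q_j=r_js_j/\hat m_j$ satisfies $(Gq)_i=\varrho\ell_i\bar s_i/\hat a_i$ for these $i$. Hence \eqref{eq:lmi} gives
\[
\sum_{i:\pi_i>0}\pi_i\Big(\frac{\varrho a_i}{\hat a_i}\Big)^2\bar s_i^2\leq\sum_j\tau_j\Big(\frac{m_j}{\hat m_j}\Big)^2s_j^2.
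\]
Jensen's inequality gives
\[
\sum_{i:\pi_i>0}\pi_i\Gamma(\bar s_i)\leq\sum_j\tau_j\Gamma(s_j).
\]
Adding the two inequalities and applying \eqref{eq:adm} on the left proves the lemma.
\end{proof}

For $s,t\geq0$, we define
\begin{equation}\label{eq:delta}
\delta(s,t)=\frac{t^2-s^2}{\max\{s,t\}},\qquad\delta(0,0)=0,
\end{equation}
and we apply $\delta$ to vectors entrywise. The function $\delta(\cdot,t)$ is continuous, vanishes at $t$, and has derivative in $[-2,0]$. Hence, for $h>0$, the equation $\xi=s+h\delta(\xi,t)$ has a unique solution $\xi\geq0$, which lies between $s$ and $t$.

\begin{proposition}\label{prop:convex}
The following hold: i) the set $\mathcal E$ is convex in the coordinates $(a,m)$; and ii) for all $p,p'\in\mathcal E$ and $h>0$, the solution $p^h$ of
\begin{equation}\label{eq:step}
p^h=p+h\,\delta(p^h,p')
\end{equation}
belongs to $\mathcal E$.
\end{proposition}
\begin{proof}
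First, we exhibit two strictly increasing admissible functions. One is $F_1(t)=t$, with $\Gamma(s)=1/(4s^2)$. The other is $F_2(t)=\delta(1,t)$, which equals $t^2-1$ for $t\leq1$ and $t-1/t$ for $t\geq1$. For $F_2$, set
\[
\Gamma(s)=\sup_{t\geq0}\{F_2(t)-t^2s^2\}.
\]
The derivative of $F_2$ with respect to $t^2$ equals $1$ for $t\leq1$. For $t\geq1$ it equals $(t^{-1}+t^{-3})/2$, which decreases from $1$ to $0$. Thus $F_2$ is concave in $t^2$, and equality holds in \eqref{eq:adm} when $s^2$ is this derivative.

For $s\geq1$ we have $\Gamma(s)=-1$. For $s<1$, the maximizer $t>1$ is unique and decreases with $s$, and
\[
\Gamma'(s)=-2st^2=-\sqrt{2(t^3+t)}
\]
is negative and increases with $s$. Since $\Gamma$ is continuous at $1$, it is convex.

Second, let $p=(a,m)$ and $p'=(a',m')$ be in $\mathcal E$. For i), take $h\in(0,1)$, $\hat p=(1-h)p+hp'$, $\lambda=1-h$, and $F=F_1$. For ii), take $\hat p=p^h$, $\lambda=1$, and $F=F_2$. In both cases, $\hat p$ lies entrywise between $p$ and $p'$, so it is a policy. Each of its positive entries satisfies
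\begin{equation}\label{eq:mean}
\lambda F_1(p_l/\hat p_l)+hF(p'_l/\hat p_l)=1.
\end{equation}
Suppose that $\varrho=\sqrt{\sigma(\hat p)}>1$. Apply Lemma~\ref{lem:key} to $(p,F_1)$ and to $(p',F)$, and add the results with weights $\lambda$ and $h$. By \eqref{eq:mean} for the sites,
\[
\sum_{i:\pi_i>0}\pi_i\Big[\lambda F_1\Big(\frac{\varrho a_i}{\hat a_i}\Big)+hF\Big(\frac{\varrho a'_i}{\hat a_i}\Big)\Big]\leq1.
\]
If $\pi_i>0$, then $\hat a_i>0$, so $a_i$ or $a_i'$ is positive. By \eqref{eq:mean} for the groups and strict monotonicity, every bracket exceeds $1$. This contradiction shows that $\hat p\in\mathcal E$.
\end{proof}

\begin{remark}\label{rem:means}
Item i) also follows from the classical fact that inequalities such as \eqref{eq:lmi} are preserved by operator means of the squared weights~\cite{Donoghue,KuboAndo}. Item ii) is not a case of that fact. Operator means are analytic, while the mean defined by \eqref{eq:step} is not, since $F_2''$ jumps at $1$. Our proof uses the nonnegativity of $G$, through Jensen's inequality.
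\end{remark}

\begin{remark}
Suppose that protection instead reduces the bites received by group $i$, replacing $A_{ij}$ by $a_iA_{ij}$ in both directions of contagion. The threshold is again $\sigma(a,m)$. By item i), optimal eradication is then a convex problem for every cost that is convex in the bite reductions and the added death rates.
\end{remark}

For the cost \eqref{eq:cost}, which is concave in $a$, convexity of $\mathcal E$ does not suffice. The next lemma explains the choice of $\Phi$ and $\delta$.

\begin{lemma}\label{lem:scalar}
Any two policies $p,p'$ satisfy
\[
C(p)+\nabla\Phi(p)^\top\delta(p,p')\leq\tfrac54\,C(p').
\]
\end{lemma}
\begin{proof}
We have $\partial\Phi/\partial a_i=-d_i$ and $\partial\Phi/\partial m_j=c_jm_j/(m_j+1)$. It suffices to compare the coefficients of each price.

For a group, write $s=a_i$ and $t=a_i'$. We need
\[
1-s^2-\delta(s,t)\leq\tfrac54(1-t^2).
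\]
If $t\geq s$, then $\delta(s,t)\geq t^2-s^2$ because $t\leq1$, so the left side is at most $1-t^2$. If $t<s$, both sides are affine in $t^2\in[0,s^2]$. The endpoint $t=s$ has just been treated, and at $t=0$ the inequality reads $1+s-s^2\leq\frac54$.

For a site, write $s=m_j\geq1$ and $t=m_j'\geq1$. We need
\[
T:=s-1+\frac{s}{s+1}\,\delta(s,t)\leq\tfrac54(t-1).
\]
If $t\leq s$, then $T=(t^2-1)/(s+1)\leq t-1$. If $t>s$, then
\begin{align*}
T-(t-1)&=\frac{(t-s)(s^2-t)}{(s+1)t}\leq\frac{(t-s)(s-1)}{t}\\
&\leq\frac{(t-1)^2}{4t}\leq\frac{t-1}4.\qedhere
\end{align*}
\end{proof}

We can now prove our main result.

\begin{theorem}\label{th:main}
For every nonnegative matrix $G$ and all positive prices $c,d$, the convex program $\min_{p\in\mathcal E}\Phi(p)$ has a unique solution $\hat p$. This solution is continuous in $(G,c,d)$ and satisfies
\[
C(\hat p)\leq\tfrac54\,C^*.
\]
Moreover, for rational data and $\eta\in(0,1)$, an eradicating policy of cost at most $\frac54C^*+\eta$ can be computed in time polynomial in the input size and $\log(1/\eta)$.
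\end{theorem}
\begin{proof}
Let $S=\sum_jc_j+\sum_id_i$ and $R=2+2S/\min_jc_j$. Both $C$ and $\Phi$ are at most $S$ at $(0,\mathbf 1)\in\mathcal E$, and both are at least $c_j(m_j-1)/2$ at every policy. Hence $\Phi$ attains its minimum, and all minimizers of $C$ and $\Phi$ lie in the compact set
\[
\mathcal E_R=\{p\in\mathcal E:m_j\leq R\text{ for all }j\}.
\]

First, we prove uniqueness. The set $\mathcal E$ is convex, and $\Phi$ is affine in $a$ and strictly convex in $m$. Thus two minimizers have the form $(a,m)$ and $(a',m)$. By \eqref{eq:lmi}, the entries $\tilde a_i=\sqrt{(a_i^2+a_i'^2)/2}$ define a policy $(\tilde a,m)\in\mathcal E$. It has a smaller value of $\Phi$ unless $a=a'$.

Second, we prove continuity. Let a sequence of data converge to $(G,c,d)$. The corresponding minimizers are bounded, and each of their limit points $p$ belongs to $\mathcal E$. Write $\hat p=(\hat a,\hat m)$, and let $\varrho_l$ be the value of $\sqrt{\sigma(\hat p)}$ for the $l$th data. The policy $(\hat a/\max\{1,\varrho_l\},\hat m)$ is eradicating for these data and tends to $\hat p$. Passing to the limit gives $\Phi(p)\leq\Phi(\hat p)$, so $p=\hat p$.

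Third, we bound the cost. Let $p^*$ solve \eqref{eq:problem}, and let $p\in\mathcal E_R$ satisfy $\Phi(p)\leq\Phi(\hat p)+\zeta$, with $\zeta\geq0$. Define $p^h$ by \eqref{eq:step} with $p'=p^*$. By Proposition~\ref{prop:convex}, $p^h\in\mathcal E_R$. Since $|\delta(s,t)|\leq\max\{s,t\}$ and $\delta(\cdot,t)$ is $2$-Lipschitz, we have, entrywise,
\[
|p^h-p|\leq hR,\qquad|p^h-p-h\delta(p,p^*)|\leq2h^2R.
\]
The function $\Phi$ is separable, and its first and second derivatives in each coordinate are bounded in absolute value by the corresponding price. As $R\geq2$, Taylor's formula gives
\[
-\zeta\leq\Phi(p^h)-\Phi(p)\leq h\nabla\Phi(p)^\top\delta(p,p^*)+2SR^2h^2.
\]
Dividing by $h$ and optimizing over $h>0$, we obtain $\nabla\Phi(p)^\top\delta(p,p^*)\geq-3R\sqrt{S\zeta}$. Lemma~\ref{lem:scalar} then yields
\begin{equation}\label{eq:robust}
C(p)\leq\tfrac54\,C^*+3R\sqrt{S\zeta}.
\end{equation}
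The case $\zeta=0$ is the bound on $C(\hat p)$.

Finally, we address computation. For rational policies, membership in $\mathcal E_R$ is decidable in polynomial time, because \eqref{eq:lmi} is equivalent to positive semidefiniteness of the rational matrix
\[
\operatorname{diag}\Big(\frac{\mu_j^2m_j^2}{\beta_j^v\omega_j}\Big)-A^\top\operatorname{diag}\Big(\frac{N_i\beta_i^ha_i^2}{\gamma_i}\Big)A.
\]
The convex set $\mathcal E_R$ lies in $[0,R]^{n+k}$ and contains the box $[0,b]^n\times[1,2]^k$, where $b=1/(1+\sum_{i,j}G_{ij}^2)$. Given a membership oracle and explicit inner and outer balls, the ellipsoid method minimizes an efficiently computable Lipschitz convex function to accuracy $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$~\cite[Sec.~4.3]{GLS}. Its nearly feasible output is made feasible by a small contraction toward the center of the inner ball. We conclude by taking $\zeta=\eta^2/(9R^2S)$ in \eqref{eq:robust}.
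\end{proof}

The constant $5/4$ cannot be improved by any continuous rule, regardless of its running time. The obstruction appears on every contact pattern once transmission is strong.

\begin{theorem}\label{th:lower}
Fix a nonnegative matrix $G$ whose largest entry is $\varrho>1$. If a rule for $G$ is defined and continuous for all positive prices and has ratio $\alpha$, then
\[
\alpha\geq\alpha_0:=\frac54-\frac1{2(\varrho+1)}.
\]
Consequently, the smallest ratio of a continuous rule defined on all data is exactly $5/4$.
\end{theorem}
\begin{proof}
Assume that $G_{11}=\varrho$. Every policy in $\mathcal E$ then satisfies $\varrho a_1\leq m_1$. For $\theta>0$, set
\[
c_1=\frac{\theta}{\varrho-1},\qquad d_1=\frac{\varrho^2}{\varrho^2-1},
\]
and let all other prices equal $\eta>0$.

Fix $\epsilon>0$. For $\lambda\in(0,1)$, consider the two policies with $(a_1,m_1)=(\lambda,\varrho)$ or $(\lambda/\varrho,1)$, all other groups fully protected, and $m_j=M$ at all other sites. Both have $\sigma\leq\lambda^2+k\varrho^2/M^2$. Choosing $\lambda$ close to $1$, then $M$ large, and then $\eta$ small, we obtain
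\begin{equation}\label{eq:upper}
C^*\leq\min\{\theta,1\}+\epsilon\quad\text{for all }\theta>0.
\end{equation}

Now follow the policy $p$ selected by the rule as $\theta$ varies. By \eqref{eq:upper}, $m_1\to1$ as $\theta\to\infty$. At $\theta=\epsilon$ we have $1-a_1^2\leq2\alpha\epsilon$, so $m_1\geq\varrho a_1>(\varrho+1)/2$ if $\epsilon$ is small. By continuity, $m_1=(\varrho+1)/2$ for some $\theta$. At this value,
\[
C(p)\geq\frac\theta2+\frac{\varrho^2-m_1^2}{\varrho^2-1}=\frac\theta2+\frac{3\varrho+1}{4(\varrho+1)}.
\]
The right side is at least $\alpha_0\min\{\theta,1\}$, and also at least $1/2$. Hence \eqref{eq:upper} gives
\[
\frac{C(p)}{\alpha}\leq C^*\leq\frac{C(p)}{\alpha_0}+2\epsilon\,C(p).
\]
Dividing by $C(p)$ and letting $\epsilon\to0$ proves that $\alpha\geq\alpha_0$. The last statement follows by letting $\varrho\to\infty$ and using Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
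For $n=k=1$, the number $\varrho^2$ is the epidemic threshold $\sigma_0$ of~\cite{ZCR}. At the tie $\theta=1$, the point $m=\varrho a=(\varrho+1)/2$ solves the Lagrange system in~\cite[Theorem~2]{ZCR}. A linear cost is concave along the curve $\sigma=1$, so this point is the \emph{most} expensive policy on the curve. The minima are the two endpoints, in agreement with the formula in~\cite[Corollary~2]{ZCR}. Theorem~\ref{th:main} shows that no reciprocal network is worse, for continuous rules, than this single-site obstruction in the limit $\sigma_0\to\infty$.
\end{remark}

We close by showing that independence of the network size relies on reciprocity. Consider the variant of \eqref{eq:model} with $n=k$, unit sizes and exposures, and homogeneous rates, in which group $i$ acquires the infection only at site $i$ and transmits it only at site $i+1$ (modulo $n$). Let $\sigma_0=\beta^h\beta^v\omega/(\gamma\mu^2)$. The proof of Proposition~\ref{prop:threshold} applies with $PQ$ a weighted cyclic permutation matrix. Thus a policy is eradicating if and only if
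\begin{equation}\label{eq:cycle}
\prod_{i=1}^n\frac{\sigma_0a_i^2}{m_i^2}\leq1.
\end{equation}

\begin{proposition}\label{prop:cycle}
On this non-reciprocal network with $\sigma_0>4$, a rule that is defined and continuous for all positive prices can have ratio $\alpha$ only if $\alpha\geq n(1-4/\sigma_0)$.
\end{proposition}
\begin{proof}
For a probability vector $t\in\mathbb R^n$, set $d_i=1/(\eta+t_i)$ and $c_j=\alpha n$, where $0<\eta<(1-4/\sigma_0)/(\alpha n)$. Fully protecting one group eradicates the disease, so $0<C^*\leq\min_id_i\leq n$. The selected policy $p$ therefore costs at most $\alpha n$. This gives $m_j\leq2$ for all $j$, and then $\min_ia_i^2\leq4/\sigma_0$ by \eqref{eq:cycle}.

Let $\mathcal S_i$ be the closed set of those $t$ for which $a_i$ is a smallest entry of $a$. If $t\in\mathcal S_i$ and $t_i=0$, then $C(p)\geq(1-4/\sigma_0)/\eta>\alpha n$, which is impossible. Thus every $t$ lies in some $\mathcal S_i$ with $t_i>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma~\cite{KKM}, closed subsets of the simplex with this property have a common point. There, $a_i^2\leq4/\sigma_0$ for all $i$, so
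\[
C(p)\geq(1-4/\sigma_0)\sum_id_i\geq n(1-4/\sigma_0)\,C^*.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have studied the choice between vector control and personal protection on reciprocal networks with sedentary vectors, constant controls, and linear costs. The exact optimum retains an either--or structure, and its cost is NP-hard to approximate arbitrarily well. A single convex program gives an eradicating policy that varies continuously with the data and costs at most $25\%$ more. This is the best uniform guarantee that a continuous rule can offer.

Some questions remain open. First, Theorem~\ref{th:lower} does not constrain discontinuous algorithms, and we have not closed the gap between $1+\varepsilon_0$ and $5/4$ for polynomial-time approximation. Second, incubation within the vector changes the quadratic dependence of the threshold on the death rate, on which our constant rests. Finally, vector dispersal between sites is not covered by \eqref{eq:lmi}, and it would be useful to know whether symmetric dispersal still allows a constant independent of the network.

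\begin{thebibliography}{99}

\bibitem{Nowzari} C. Nowzari, V. M. Preciado, and G. J. Pappas, ``Analysis and control of epidemics: A survey of spreading processes on complex networks,'' \emph{IEEE Control Syst. Mag.}, vol.~36, 2016.

\bibitem{ZCR} L. Zino, A. Casu, and A. Rizzo, ``A human-vector susceptible--infected--susceptible model for analyzing and controlling the spread of vector-borne diseases,'' arXiv:2510.14787, 2025.

\bibitem{Dye} C. Dye and G. Hasibeder, ``Population dynamics of mosquito-borne disease: Effects of flies which bite some people more frequently than others,'' \emph{Trans. R. Soc. Trop. Med. Hyg.}, vol.~80, 1986.

\bibitem{Cosner} C. Cosner \emph{et al.}, ``The effects of human movement on the persistence of vector-borne diseases,'' \emph{J. Theor. Biol.}, vol.~258, 2009.

\bibitem{Preciado14} V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, and G. J. Pappas, ``Optimal resource allocation for network protection against spreading processes,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, 2014.

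\bibitem{Smith} K. D. Smith and F. Bullo, ``Convex optimization of the basic reproduction number,'' arXiv:2109.07643, 2021.

\bibitem{Cairns} A. J. G. Cairns, ``Epidemics in heterogeneous populations: Aspects of optimal vaccination policies,'' \emph{IMA J. Math. Appl. Med. Biol.}, vol.~6, 1989.

\bibitem{Preciado13} V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, and G. J. Pappas, ``Optimal vaccine allocation to control epidemic outbreaks in arbitrary networks,'' arXiv:1303.3984, 2013.

\bibitem{Delmas} J.-F. Delmas, D. Dronnier, and P.-A. Zitt, ``Effective reproduction number: Convexity, invariance and cordons sanitaires,'' arXiv:2110.12693, 2021.

\bibitem{Saha} S. Saha, A. Adiga, B. A. Prakash, and A. K. S. Vullikanti, ``Approximation algorithms for reducing the spectral radius to control epidemic spread,'' arXiv:1501.06614, 2015.

\bibitem{Meulemans} W. Meulemans, B. Speckmann, K. Verbeek, and J. Wulms, ``A framework for algorithm stability and its application to kinetic Euclidean MSTs,'' in \emph{Proc. LATIN}, 2018.

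\bibitem{Khanna} S. Khanna, R. Motwani, M. Sudan, and U. Vazirani, ``On syntactic versus computational views of approximability,'' \emph{SIAM J. Comput.}, vol.~28, 1998.

\bibitem{Donoghue} W. F. Donoghue, ``The interpolation of quadratic norms,'' \emph{Acta Math.}, vol.~118, 1967.

\bibitem{KuboAndo} F. Kubo and T. Ando, ``Means of positive linear operators,'' \emph{Math. Ann.}, vol.~246, 1980.

\bibitem{vdDW} P. van den Driessche and J. Watmough, ``Reproduction numbers and sub-threshold endemic equilibria for compartmental models of disease transmission,'' \emph{Math. Biosci.}, vol.~180, 2002.

\bibitem{BK} P. Berman and M. Karpinski, ``On some tighter inapproximability results,'' in \emph{Proc. ICALP}, 1999.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{KKM} B. Knaster, C. Kuratowski, and S. Mazurkiewicz, ``Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe,'' \emph{Fund. Math.}, vol.~14, 1929.

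\end{thebibliography}

\end{document}
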